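# HOW LONG DOES TRUNCATED NOISE TAKE TO HIDE A RECORD? A TRICHOTOMY FOR DECENTRALIZED FIXED-POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The private decentralized Krasnosel'skiĭ–Mann iteration combines gossip, nonexpansive local operators and truncated noise. In high dimension, one round of such noise does not hide a shift of small Euclidean length, because some coordinate leaves the support. We ask how many rounds are needed. For arbitrary nonexpansive operators in dimension $p$, we show that $K$ rounds hide a shift of order $p^{-1/2^K}$ on every network. The exponent is exact for a single agent with relaxation parameter above $1/2$, which therefore needs $\log_2\log p+O(1)$ rounds. For affine operators and small fixed sensitivity, we determine the order for every mixing matrix and relaxation parameter. It is $\Theta(\log\log p)$, $\Theta(\log^*p)$ or $\Theta(1)$, according to a sparsity invariant of the network. Rings of at least five agents need a bounded number of rounds, while uniform averaging on the complete graph needs an unbounded number.

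## 1 INTRODUCTION

The DP-KM algorithm of Anonymous (n.d.) lets each agent average its neighbours' states, apply a nonexpansive operator built from a local record, and add truncated generalized Gaussian noise. That paper measures sensitivity in the Euclidean norm and, following Geng et al. (2018), analyses the noise in one dimension. In high dimension these two analyses come apart. A shift of length $\Delta$ spread over $p$ coordinates pushes on the order of $\Delta\sqrt p$ of them out of the support of the noise, so a single round can reveal the record almost surely.

Later rounds add more noise, but they also apply operators that may erase old noise and carry the evidence forward. We ask how many rounds must pass before the state of the network hides the record, and how the answer depends on the network.

This is a question about privacy amplification by iteration (Feldman et al., 2018). That theory is well developed for Gaussian noise (Altschuler & Talwar, 2022; Bok et al., 2024), and related amplification results cover fixed-point iterations and gossip (Cyffers et al., 2022; 2023). Its Rényi bounds are infinite for truncated noise, and the Fisher information bound of Altschuler & Chewi (2023) requires a regular density. Contraction and coupling arguments (Asoodeh et al., 2020; Huang et al., 2021) rest on the overlap of one noise vector with its translate. Here that overlap is substantial in every direction only for shifts of order $p^{-1/2}$. The closest positive result is that a sum of three independent scalars with densities of bounded variation has finite Fisher information (Bobkov et al., 2014). It settles the case of one agent applying the identity. To our knowledge, the number of rounds has not been studied beyond that case.

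We prove the following.

1. For all nonexpansive operators and all networks, the total variation leakage after $K$ rounds is $O(\Delta p^{1/2^K})$. The exponent is attained for every $K$.
2. For affine operators, three rounds give a dimension-free bound unless a combination of at most two agents can cancel the old noise.
3. If such a combination exists, gradient steps on convex quadratics keep the record exposed for $\Theta(\log\log p)$ rounds when it has one agent, and for $\Theta(\log^*p)$ rounds when it has two. Both orders are optimal among affine operators.

Section 2 defines the model. Section 3 treats general operators, and Section 4 treats affine ones. Section 5 states the trichotomy and evaluates it on standard topologies. Section 6 concludes, and Appendix A contains the proofs.

## 2 PROBLEM STATEMENT

**Problem setting:** There are $M\ge1$ agents on a connected graph. The mixing matrix $W=[w_{ml}]$ is symmetric, satisfies $W\mathbf 1=\mathbf 1$ and $\|W\|\le1$, and has off-diagonal entries that are positive on edges and zero elsewhere. A state $X=(X(1),\dots,X(M))$ lies in $(\mathbb R^p)^M$ with the Euclidean norm. The relaxation parameter $\alpha\in(0,1]$ is fixed.

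**Definition 1 (Truncated Noise)** *Noise variables are independent across rounds, agents and coordinates. Each has density $\nu(z)\propto\exp(-|z/\sigma|^b)$ on $[-1,1]$, where $\sigma>0$ and $b\ge1$. We write $\rho=\nu(1)>0$.*

The truncation radius is thus our unit of length. The cases $b=1,2$ are the truncated Laplace and Gaussian laws.

**Definition 2 (DP-KM Iteration)** *Given nonexpansive maps $T^k_m:\mathbb R^p\to\mathbb R^p$, round $k$ computes $Y^k=S_k(X^{k-1})$ and $X^k=Y^k+Z^k$, where $Z^k$ is truncated noise and*
$$S_k(X)(m)=\sum_l w_{ml}X(l)+\alpha\big(T^k_m(X(m))-X(m)\big).\tag{1}$$

Each $S_k$ is $3$-Lipschitz. If $2\alpha\le1+\lambda_{\min}(W)$, then $\|W-\alpha I\|\le1-\alpha$, and $S_k$ is nonexpansive.

**Privacy concern:** A record is used in round 1. Replacing it changes $Y^1$ from $y$ to $y'$, with $\|y-y'\|\le\Delta$. Both runs use the same later operators. An observer who knows these operators sees the entire network from round $K$ onward. By post-processing, only the laws $P^K_y$ and $P^K_{y'}$ of $X^K$ matter.

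**Definition 3 (Leakage and Hiding Time)** *The leakage constant is*
$$L_K=\sup\ \mathrm{TV}(P^K_y,P^K_{y'})/\|y-y'\|,$$
*where the supremum is over $y\ne y'$ and all nonexpansive operators. For $\varepsilon\ge0$, $\delta\in(0,1)$ and $\Delta>0$, the hiding time $K^\star(p)$ is the least $K$ such that*
$$P^K_{y'}(E)\le e^\varepsilon P^K_y(E)+\delta$$
*for all operators, all events $E$ and all $\|y-y'\|\le\Delta$. Restricting to affine nonexpansive operators defines $L_K^{\rm aff}$ and $K^\star_{\rm aff}(p)$.*

Both leakage constants are nonincreasing in $K$, and $L_K\Delta\le\delta$ implies $K^\star\le K$. Upper bounds extend to a random past and random sample indices by conditioning. If the record is used $r$ times, changing one use at a time gives the bound $rL_K\Delta$, with $K$ counted from the last use.

Unless stated otherwise, constants $C$ depend only on $W,\alpha,\nu$. We write $\log^*p$ for the number of logarithms needed to bring $p$ to at most 1.

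## 3 LEAKAGE UNDER GENERAL NONEXPANSIVE OPERATORS

Each additional round takes a square root of the dependence on the dimension.

**Theorem 1 (Leakage Bound)** *There is a constant $C$, depending only on $\nu$, such that for all $W,\alpha,p,K$,*
$$L_K\le C\,(Mp)^{1/2^K}.$$

**Theorem 2 (Sharpness of the Exponent)** *Let $M=1$, $\alpha>1/2$ and $\beta\in(0,1)$. There is $C=C(\alpha,\nu,\beta)$ with the following property. Whenever $Cp^{-1/2^K}\le\Delta\le1$, there are nonexpansive operators, states with $\|y-y'\|=\Delta$, and an event $E$ such that*
$$P^K_y(E)=0,\qquad P^K_{y'}(E)\ge1-\beta .$$

The tolerable sensitivity therefore has order $p^{-1/2},p^{-1/4},p^{-1/8},\dots$, with constants independent of $K$. Increasing $\varepsilon$ does not help, because $E$ is impossible in one of the two runs. The operators in Theorem 2 measure how far the state has left the support of the noise, erase the state, and spread that distance over many more coordinates.

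## 4 LEAKAGE UNDER AFFINE OPERATORS ON A NETWORK

Affine operators include gradient and proximal steps for least squares. On a network, an agent cannot erase the noise it receives from its neighbours. That noise can still cancel in a linear combination of agents.

**Definition 4 (Cancellation Number)** *Let $\mathfrak s=\mathfrak s(W,\alpha)$ be the least number of nonzero entries of a vector $c\in\mathbb R^M\setminus\{0\}$ satisfying*
$$|(Wc)_m-\alpha c_m|\le\alpha|c_m|\quad\text{for all }m.\tag{2}$$
*If there is no such vector, set $\mathfrak s=\infty$.*

Condition (2) says that $Wc=Dc$ for a diagonal matrix $D$ with entries in $[0,2\alpha]$. Suitable local operators then make $\sum_mc_mX^k(m)$ consist of fresh noise alone.

The density of that fresh noise explains the three cases below. With one summand it jumps at the edge of its support. With two it vanishes linearly, and its Fisher information diverges logarithmically. With three the Fisher information is finite. The main difficulty is to show that this count remains decisive when the operators mix arbitrarily many coordinates.

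**Theorem 3 (Upper Bounds)** *There is a constant $C$ such that:*

*(a) if $\mathfrak s\ge3$, then $L^{\rm aff}_3\le C$;*

*(b) if $\mathfrak s=2$, then $L^{\rm aff}_{K+2}\le C\log(2+L^{\rm aff}_K)$ for all $K$, and $L^{\rm aff}_K\le C$ for $K\ge4\log^*p+C$.*

In (a), only the operators of rounds 2 and 3 need to be affine. They may, for example, be pure gossip rounds.

**Theorem 4 (Lower Bounds)** *Let $\mathfrak s\le2$, $\Delta>0$ and $\beta\in(0,1/2)$. There is $c_0>0$ such that the following holds for all large $p$. Suppose that $K\le c_0\log\log p$ if $\mathfrak s=1$, and that $K\le c_0\log^*p$ if $\mathfrak s=2$. Then there are gradient steps on convex quadratic losses and states with $\|y-y'\|\le\Delta$ for which a test based on $X^K$ errs with probability at most $\beta$ in each run.*

## 5 THE HIDING TIME UNDER DIFFERENT TOPOLOGIES

**Theorem 5 (Trichotomy)** *Fix $W,\alpha,\nu$, $\varepsilon\ge0$, $\delta\in(0,1)$ and $\Delta>0$. Assume either that $2\alpha\le1+\lambda_{\min}(W)$, or that $\Delta\le\delta/C$ for a suitable constant $C$. As $p\to\infty$,*
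$$K^\star_{\rm aff}(p)=\begin{cases}\Theta(\log\log p),&\mathfrak s=1,\\ \Theta(\log^*p),&\mathfrak s=2,\\ \Theta(1),&\mathfrak s\ge3.\end{cases}$$
*Moreover, $K^\star(p)\le\log_2\log p+O(1)$. If $M=1$ and $\alpha>1/2$, then $K^\star(p)=\log_2\log p+O(1)$.*

The cancellation number is easy to evaluate. By (2), $(Wc)_l=0$ whenever $c_l=0$, so no agent outside the support of $c$ has exactly one neighbour inside it. Hence $\mathfrak s=1$ exactly when $M=1$ and $\alpha\ge1/2$. For $M\ge3$, we have $\mathfrak s\ge3$ whenever every pair of agents has a third agent adjacent to exactly one of them.

For uniform averaging on the complete graph, $c=e_1-e_2$ gives $Wc=0$. On a star with equal edge weights $w$, the only candidates with two nonzero entries are multiples of differences of leaves, and they satisfy $Wc=(1-w)c$.

Table 1: Hiding time for affine operators, under the assumptions of Theorem 5

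| Topology | Condition | $\mathfrak s$ | Hiding time |
|---|---|---|---|
| Single agent | $\alpha\ge1/2$ | $1$ | $\Theta(\log\log p)$ |
| Single agent | $\alpha<1/2$ | $\infty$ | $\Theta(1)$ |
| Complete, $W=\mathbf 1\mathbf 1^\top/M$ | $M\ge2$ | $2$ | $\Theta(\log^*p)$ |
| Star, $M\ge3$ | $2\alpha\ge1-w$ | $2$ | $\Theta(\log^*p)$ |
| Star, $M\ge3$ | $2\alpha<1-w$ | $\ge3$ | $\Theta(1)$ |
| Ring | $M\ge5$ | $\ge3$ | $\Theta(1)$ |

The sensitivity bounds of Anonymous (n.d.) rank topologies by spectral gap, with the complete graph best and the ring worst. For the dependence of the hiding time on the dimension, these two change places. Uniform averaging gives two agents identical old noise, which disappears from their difference.

## 6 CONCLUSION

Truncated noise needs at most $\log_2\log p+O(1)$ rounds to hide a record, and this number can be necessary. For affine operators, the cancellation number determines the order on every network.

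The results concern dependence on the dimension. We have not optimized the constants in $W$ or $\delta$, and the lower bounds require large $p$ when $\rho$ is small. The phenomenon comes from the sharp truncation. Noise with finite Fisher information, such as the smooth bounded noise of Dagan & Kur (2022), has dimension-free leakage in one round. For nonlinear operators with $\mathfrak s\ge2$, we prove only that the hiding time lies between its affine value and $\log_2\log p+O(1)$. Its order in that case remains open.

## REFERENCES

J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

J. M. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In *NeurIPS*, 2022.

Anonymous. A general differentially private learning framework for decentralized data. Manuscript under double-blind review, n.d.

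S. Asoodeh, M. Diaz, and F. P. Calmon. Privacy amplification of iterative algorithms via contraction coefficients. arXiv:2001.06546, 2020.

K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119, 2003.

V. Bally, M.-P. Bavouzet, and M. Messaoud. Integration by parts formula for locally smooth laws and applications to sensitivity computations. *Annals of Applied Probability*, 17, 2007.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Fisher information and the central limit theorem. *Probability Theory and Related Fields*, 159, 2014.

J. Bok, W. Su, and J. M. Altschuler. Shifted interpolation for differential privacy. In *ICML*, 2024.

E. Cyffers, M. Even, A. Bellet, and L. Massoulié. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. In *NeurIPS*, 2022.

E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. In *ICML*, 2023.

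Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

Q. Geng, W. Ding, R. Guo, and S. Kumar. Privacy and utility tradeoff in approximate differential privacy. arXiv:1810.00877, 2018.

L.-J. Huang, M. B. Majka, and J. Wang. Strict Kantorovich contractions for Markov chains and Euler schemes with general noise. arXiv:2109.00694, 2021.

M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, 43, 1972.

## A APPENDIX

Section A.1 proves three lemmas about the noise, and Section A.2 proves the theorems. For a random vector, $\|\cdot\|_{L^r}$ is the $L^r$ norm of its Euclidean length.

We repeatedly use that $L_K$ is the largest Lipschitz constant of $y\mapsto\mathbb E[f(X^K)\mid Y^1=y]$ over all operators and all $f$ with values in $[0,1]$. It suffices to consider Lipschitz $f$. Lipschitz functions and maps may be assumed smooth, by mollifying and passing to a uniform limit.

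### A.1 PRELIMINARIES

**Lemma 1 (Reduction to Uniform Noise)** *There is $\ell\in(0,1)$ such that $\nu$ is a mixture of uniform laws on intervals with half-lengths in $[\ell,1]$.*

*Proof.* On $[-1,1]$, put $G(z)=\nu(\min\{z,0\})$ and $H(z)=\nu(0)-\nu(\max\{z,0\})$. Both are nondecreasing, and $\nu=G-H$. Thus $I_t=\{z:H(z)<t\le G(z)\}$ is an interval, and $\nu=\int_0^{\nu(0)}\mathbf 1_{I_t}\,dt$. If $t\le\rho$, then $I_t\supset[-1,0]$. If $t>\rho$, then $I_t\supset[0,\min\{1,\rho/\mathrm{Lip}(\nu)\}]$, where the Lipschitz constant is taken on $[-1,1]$. ∎

In the upper bounds we condition on these intervals. Then $Z^k=z^k+\Lambda_kU^k$, where $z^k$ is fixed, $\Lambda_k$ is diagonal with entries in $[\ell,1]$, and $U^k$ is uniform on $[-1,1]^{Mp}$. Averaging over the intervals preserves Lipschitz bounds.

Let $B:\mathbb R^N\to\mathbb R^n$ be linear, let $L\ge2$, and let $\eta_1,\dots,\eta_N$ be independent and uniform on $[0,1]$. Define a random norm and its worst-case size by
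$$\mathcal N_\eta(v)^2=\min_{h\in\mathbb R^N}\Big\{\sum_j\frac{h_j^2}{\eta_j^2}+L^2\|v-Bh\|^2\Big\},\qquad \kappa(B,L)=\sup_{\|v\|=1}\|\mathcal N_\eta(v)\|_{L^2}.$$
Here $\eta_j$ represents the distance of a noise variable from the edge of its support. The next lemma combines the vector-field approach to Fisher information (Ball et al., 2003) with weights that vanish at the boundary (Bally et al., 2007).

**Lemma 2 (Integration by Parts)** *Let $U$ be uniform on $[-1,1]^N$, and let $u:\mathbb R^n\to[0,1]$ be $L$-Lipschitz. Then $y\mapsto\mathbb Eu(y+BU)$ is $5\kappa(B,L)$-Lipschitz.*

*Proof.* Fix a unit vector $v$. Put $\omega_j=1-U_j^2$, $\Omega=\mathrm{diag}(\omega)$, and
$$Q=(I+L^2\Omega B^\top B\Omega)^{-1},\qquad g=L^2Q\Omega B^\top v,\qquad h=\Omega g.$$
The vector $g$ minimizes $\|g\|^2+L^2\|v-B\Omega g\|^2$. Since $\omega_j\ge\eta_j:=1-|U_j|$, the minimum is at most $\mathcal N_\eta(v)^2$.

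The field $h(U)$ is smooth on the closed cube, and $h_j=0$ on the faces $U_j=\pm1$. In the interior, $h=(\Omega^{-2}+L^2B^\top B)^{-1}L^2B^\top v$, and the inverse matrix equals $\Omega Q\Omega$. Differentiating gives
$$\partial_kh_j=-4U_k\,\omega_jQ_{jk}\,g_k/\omega_k .$$
For $j\ne k$, both $\mathbb E[\partial_jh_j\,\partial_kh_k]$ and $\mathbb E[\partial_kh_j\,\partial_jh_k]$ equal $-\mathbb E[h_j\,\partial_j\partial_kh_k]$. The boundary terms vanish because $h_j=0$ on $U_j=\pm1$ and $\partial_jh_k=0$ on $U_k=\pm1$. Since $0\preceq Q\preceq I$ gives $\sum_kQ_{jk}^2\le1$, we obtain
$$\mathbb E(\operatorname{div}h)^2=16\,\mathbb E\sum_{j,k}U_jU_kQ_{jk}^2g_jg_k\le16\,\mathbb E\|g\|^2 .$$
Finally, with $u$ and $\nabla u$ evaluated at $y+BU$,
$$\mathbb E\langle\nabla u,v\rangle=-\mathbb E[u\operatorname{div}h]+\mathbb E\langle\nabla u,v-Bh\rangle .$$
The two terms are at most $4\kappa$ and $\kappa$ in absolute value. ∎

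The next lemma is the main step. Its constants do not depend on the sizes of the blocks. The resampling at the end of its proof is a form of the sprinkling argument from percolation.

**Lemma 3 (Redundant Blocks)** *Let $d\in\{2,3\}$, let $\|B\|\le\Gamma$, and partition the columns of $B$ into $q$ blocks. Suppose that, for every set $J$ of at most $d-1$ blocks, there is a matrix $R_J$ with $BR_J=I$ and $\|R_J\|\le\Gamma$ whose rows in $J$ vanish. Then, with $C=C(q,\Gamma)$,*
$$\kappa(B,L)\le C\log L\ \text{ if }d=2,\qquad \kappa(B,L)\le C\ \text{ if }d=3.$$

*Proof.* For a block $a$ and $\tau\in(0,1]$, let $P_a^\tau$ be the coordinate projection onto $\{j\in a:\eta_j\le\tau\}$. Let $P^\tau=\sum_aP^\tau_a$.

*Step 1: avoiding the edge.* For $|J|\le d-1$,
$$I=B(I-P^\tau)R_J+\sum_{a\notin J}BP_a^\tau R_J .$$
Start with $J=\emptyset$. Multiply each term $BP^\tau_{a_1}R_\emptyset$ on the left by this identity for $J=\{a_1\}$, and continue. After $d$ steps,
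$$I=B(I-P^\tau)\mathcal H_\tau+\mathcal R_\tau,$$
where $\|\mathcal H_\tau\|\le C$ and
$$\mathcal R_\tau=\sum_{a_1,\dots,a_d\text{ distinct}}BP^\tau_{a_d}R_{\{a_1,\dots,a_{d-1}\}}\cdots BP^\tau_{a_1}R_\emptyset .$$
Consequently, for every realization of $\eta$ and every vector $x$,
$$\mathcal N_\eta(x-\mathcal R_\tau x)\le C\|x\|/\tau.\tag{3}$$

*Step 2: counting projections.* Fix $\tau\le1/2$. Call the projections $P^\tau_a$ and $D^\tau_a=P^{2\tau}_a-P^\tau_a$ *letters*. Conditional on any collection of other letters, a diagonal entry of a given letter is 1 with probability at most $\tau/(1-\tau)\le2\tau$.

Apply a product of boundedly many letters and bounded deterministic matrices to a fixed unit vector $v$, reading from the right. When a letter first appears, it acts on a vector determined by the letters already seen. It therefore multiplies the expected squared norm by at most $2\tau$. Later appearances do not increase the norm. A product with $r$ distinct letters thus yields a vector of $L^2$ norm at most $C\tau^{r/2}$.

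Put $\tau_i=2^{-i}$, $r_i=\mathcal R_{\tau_i}v$ and $e_i=r_{i-1}-r_i$. Every product in $\mathcal R_\tau$ has $d$ distinct letters of type $P$. After substituting $P_a^{2\tau}=P_a^\tau+D_a^\tau$, every product in $\mathcal R_{2\tau}-\mathcal R_\tau$ has a letter of type $D$. Hence, for $i\ge2$,
$$\|r_i\|_{L^2}+\|e_i\|_{L^2}\le C\tau_i^{d/2},\qquad\|\mathcal R_{\tau_i}e_i\|_{L^2}\le C\tau_i^{(d+1)/2}.\tag{4}$$

*Step 3: resampling.* The vector $x=\mathcal R_{\tau_i}e_i$ is determined by $P^{\tau_i}$ and $P^{2\tau_i}$. Let $\tilde\eta_j=\eta_j/\tau_i$ if $\eta_j\le\tau_i$, and let $\tilde\eta_j$ be a fresh uniform variable otherwise. Then $\tilde\eta$ has the same law as $\eta$ and is independent of $x$. Also $\eta_j\ge\tau_i\tilde\eta_j$ for every $j$, so $\mathcal N_\eta(x)\le\mathcal N_{\tilde\eta}(x)/\tau_i$. Writing $\kappa=\kappa(B,L)$, we get
$$\|\mathcal N_\eta(x)\|_{L^2}\le\kappa\|x\|_{L^2}/\tau_i\le C\kappa\,\tau_i^{1/2}.\tag{5}$$

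*Step 4: summing the scales.* Take $i_0\ge2$ and $i_1=i_0+\lceil\log_2L\rceil$, and write
$$v=(v-r_{i_0})+\sum_{i=i_0+1}^{i_1}\big[(e_i-\mathcal R_{\tau_i}e_i)+\mathcal R_{\tau_i}e_i\big]+r_{i_1}.$$
Use (3)–(5), together with $\mathcal N_\eta(r_{i_1})\le L\|r_{i_1}\|$. Taking the supremum over $v$ gives
$$\kappa\le C2^{i_0}+C\sum_{i=i_0+1}^{i_1}\tau_i^{d/2-1}+C2^{-i_0/2}\kappa ,$$
where $C$ does not depend on $i_0$. Since $\kappa\le L<\infty$, a large constant $i_0$ lets us absorb the last term. The remaining sum is $O(\log L)$ for $d=2$ and $O(1)$ for $d=3$. ∎

### A.2 PROOF OF MAIN RESULTS

#### A.2.1 Proof of Theorem 1

Let $n=Mp$. Comparing a box with its translate by $v$ gives total variation at most $\|v\|_1/(2\ell)$. Hence $L_1\le\sqrt n/(2\ell)$.

Let $u$ be $[0,1]$-valued and $L$-Lipschitz with $L\ge1$, and let $U$ be uniform on $[-1,1]^n$. Put $w(t)=\min\{1,L(1-|t|)\}$. Integration by parts gives
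$$\mathbb E\langle\nabla u(U),v\rangle=-\mathbb E\Big[u(U)\sum_jv_jw'(U_j)\Big]+\mathbb E\sum_jv_j(1-w(U_j))\,\partial_ju(U).$$
The variables $w'(U_j)$ are independent and centred with variance $L$, and $\mathbb E(1-w(U_j))^2\le1/L$. Each term is therefore at most $\sqrt L\|v\|$ in absolute value.

Rescale by $\Lambda_1$ and apply this bound to $x\mapsto\mathbb E[f(X^{K+1})\mid X^1=x]$, which is $3L_K$-Lipschitz. This gives
$$L_{K+1}\le(2/\ell)\sqrt{\max\{1,3L_K\}}.$$
By induction, $L_K\le12\ell^{-2}n^{1/2^K}$. ∎

#### A.2.2 Proof of Theorem 2

Let $\gamma=2\alpha-1$. Every $\gamma$-Lipschitz map $S$ has the form (1), because $T=(S-(1-\alpha)I)/\alpha$ is nonexpansive.

Choose $\theta\ge1$ with $\sum_{k\ge1}\exp(-\rho2^{k-1}\theta)\le\beta$. Define
$$r_1=\Delta,\qquad n_k=\lceil2^k\theta/r_k\rceil^2,\qquad r_{k+1}=\frac{\gamma r_k}{2\sqrt{n_k}} .$$
Then $r_k\le1$ and $2^k\theta\le r_k\sqrt{n_k}\le2^{k+1}\theta$. The numbers $x_k=\gamma r_k/(2^{k+3}\theta)$ satisfy $x_{k+1}\ge x_k^2$ and $n_k\le x_k^{-2}$. Hence
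$$n_k\le\big(16\theta/(\gamma\Delta)\big)^{2^k}.$$
With $C=16\theta/\gamma$, the hypothesis gives $n_k\le p$ for all $k\le K$.

Let $v_k$ be the unit vector with equal positive entries in the first $n_k$ coordinates. Set $y=0$, $y'=r_1v_1$, and
$$S_k(x)=\min\{\gamma\operatorname{dist}(x,[-1,1]^p),\,r_k\}\,v_k\qquad(2\le k\le K).$$
These maps are $\gamma$-Lipschitz. Starting from $y$, every $X^k$ lies in the cube.

In the other run, suppose that $Y^k=r_kv_k$, and put $t=r_k/\sqrt{n_k}$. Each of the first $n_k$ coordinates of $X^k$ exceeds $1+t/2$ with probability at least $\rho t/2$, independently. At least one does so, except with probability at most $\exp(-\rho2^{k-1}\theta)$. In that case $X^k$ is outside the cube and, if $k<K$, $Y^{k+1}=r_{k+1}v_{k+1}$. A union bound proves the theorem, with $E$ the complement of the cube. ∎

#### A.2.3 Proof of Theorem 3

Let $d\in\{2,3\}$ with $d\le\mathfrak s$, and let $A_k$ be the linear part of $S_k$. After conditioning as in Lemma 1,
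$$X^d=A_d\cdots A_2\,y+\text{const}+BU,\qquad BU=\sum_{k=1}^dA_d\cdots A_{k+1}\Lambda_kU^k .$$
We have $\|B\|\le13$. Partition the columns of $B$ into $dM$ blocks, one for each round and agent. We first verify the hypothesis of Lemma 3.

For a unit vector $a\in(\mathbb R^p)^M$, put $a^d=a$ and $a^{k-1}=A_k^\top a^k$. Then $B^\top a=(\Lambda_ka^k)_{k\le d}$, and nonexpansiveness gives
$$\|a^{k-1}_m-(Wa^k)_m+\alpha a^k_m\|\le\alpha\|a^k_m\|\qquad(2\le k\le d,\ 1\le m\le M).\tag{6}$$

*Claim: every family satisfying (6) with $a^d\neq0$ has at least $d$ nonzero vectors $a^k_m$.*

Suppose that $a^k\ne0$ has fewer than $d$ nonzero components and that $a^{k-1}=0$. There are two cases.

- If those components are parallel, their scalar coefficients satisfy (2). This contradicts $\mathfrak s\ge d$.
- Otherwise $d=3$, and there are two linearly independent components, at agents $m$ and $m'$. For any other agent $l$, (6) gives $w_{lm}a^k_m+w_{lm'}a^k_{m'}=0$, so $w_{lm}=w_{lm'}=0$. Connectivity forces $M=2$. Summing the squares in (6) gives $\|(W-\alpha I)a^k\|\le\alpha\|a^k\|$, so $W$ has an eigenvalue in $[0,2\alpha]$. Its eigenvector satisfies (2), which contradicts $\mathfrak s\ge3$.

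Thus either some $a^k$ has at least $d$ nonzero components, or all of $a^1,\dots,a^d$ are nonzero. This proves the claim.

The vectors $a^k_m$ span at most $3M$ dimensions, so an isometry places them in $\mathbb R^{3M}$. There, the families satisfying (6) with $\|a^d\|=1$ form a compact set that does not depend on $p$. By the claim, the $d$-th largest of the norms $\|a^k_m\|$ has a positive minimum $\mu=\mu(W,\alpha)$ on this set.

Deleting any $d-1$ blocks of $B^\top a$ therefore leaves norm at least $\ell\mu\|a\|$. The remaining columns of $B$ have a right inverse of norm at most $1/(\ell\mu)$. So Lemma 3 applies, with constants independent of $p$ and of the operators.

For (a), take $d=3$. By Lemmas 2 and 3, $y\mapsto\mathbb Ef(X^3)$ is $C$-Lipschitz for every Lipschitz $f$ with values in $[0,1]$, whatever the Lipschitz constant of $f$. Hence $L_3^{\rm aff}\le C$.

For (b), take $d=2$. Apply the same lemmas to $u(x)=\mathbb E[f(X^{K+2})\mid X^2=x]$, which is $3L^{\rm aff}_K$-Lipschitz. This gives the stated recursion. Applying it twice shows that $L^{\rm aff}_{K+4}\le\log L^{\rm aff}_K$ whenever $L^{\rm aff}_K$ exceeds a large constant. Since $L^{\rm aff}_1\le C\sqrt p$ and the sequence is nonincreasing, (b) follows. ∎

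#### A.2.4 Proof of Theorem 4

We may assume $\Delta\le1$. Take $c$ satisfying (2), with support $J$ of size $\mathfrak s$, scaled so that $\max_m|c_m|=c_{m_0}=1$. Write $(Wc)_m=D_mc_m$ with $D_m\in[0,2\alpha]$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent copies of one coordinate of $\sum_mc_mZ^1(m)$.

We use the classical fact that the location of such a density can be estimated faster than at rate $n^{-1/2}$ (see Woodroofe, 1972, for a linearly vanishing edge). We need a version that tolerates errors in the observations.

**Lemma 4 (Reading a Small Shift)** *For a large constant $C_1$, let $\Psi(x)=x^{C_1}$ if $\mathfrak s=1$, and $\Psi(x)=\exp(x^{C_1})$ if $\mathfrak s=2$. For each $x\ge2$ there are an integer $n=n(x)\le\Psi(x)$ and a function $\phi$ with the following property. If $\theta$ is independent of $(\zeta_j)$, $\|\theta\|_{L^4}\le1$, and random variables $\hat z_j$ satisfy $\|\hat z_j-\theta/\sqrt n-\zeta_j\|_{L^2}\le2/\Psi(x)$, then*
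$$\Big\|n^{-1/2}\sum_{j=1}^n\phi(\hat z_j)-\theta\Big\|_{L^2}\le1/x .$$

*Proof.* Let $a=\sum_m|c_m|$. Since $\nu$ is bounded above and below on its support, the density of $\zeta$ at $a-t$ is of order $t^{\mathfrak s-1}$ for $0<t\le t_0$, where $t_0\le1$ is a constant.

Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Put $\chi_t(z)=\chi((a-z)/t)$ and $\phi_t=\chi_t/\mathbb E\chi_t'(\zeta)$. The denominator is of order $t^{\mathfrak s-1}$.

- If $\mathfrak s=1$, then $\mathbb E\phi_t(\zeta)^2\le Ct$. Take $\phi_t$ with $t$ a small multiple of $x^{-2}$.
- If $\mathfrak s=2$, then $\mathbb E[\phi_t(\zeta)\phi_{t'}(\zeta)]\le Ct'/t$ for $t'\le t$. The average of $\phi_{t_02^{-i}}$ over $1\le i\le r$ thus has second moment at most $C/r$. Take this average with $r$ a large multiple of $x^2$.

After subtracting the mean, we have a function $\phi$ with
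$$\mathbb E\phi(\zeta)=0,\qquad\mathbb E\phi'(\zeta)=1,\qquad\|\phi(\zeta)\|_{L^2}\le\frac1{4x},\qquad|\phi'|,|\phi''|\le G .$$
Here $G\le Cx^4$ in the first case and $G\le\exp(Cx^2)$ in the second.

Replace $\hat z_j$ by $\zeta_j+\theta/\sqrt n$ and expand $\phi$ around $\zeta_j$. The $L^2$ error is at most
$$\frac{2G\sqrt n}{\Psi(x)}+\frac1{4x}+\frac G{\sqrt n}+\frac G{2\sqrt n}.$$
The four terms come from the replacement, the zeroth-order sum, the fluctuation of $n^{-1}\sum_j\phi'(\zeta_j)$, and the Taylor remainder. Take $n=\lceil4Gx\rceil^2$ and then $C_1$ large. ∎

*Construction.* Choose a large $x_0$, depending also on $\Delta$ and $\beta$. Set
$$x_{k+1}=\Psi(x_k^4),\qquad n_k=n(x_k^4),\qquad\tau_k=x_k^{-2}.$$
We use disjoint sets of coordinates $I_1,\dots,I_K$. The set $I_1$ has $n_0$ elements. The set $I_{k+1}$ is a disjoint union of groups $I_{m,i}$, one for each $(m,i)\in J\times I_k$, each of size $n_k$. Induction gives $|I_k|\le x_k^2$, so $p\ge2x_K^2$ coordinates suffice.

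Let $y=0$. Let $y'$ have entries $\Delta/\sqrt{n_0}$ on $I_1$ at agent $m_0$, and zeros elsewhere.

For $m\in J$ and $i\in I_k$, let $e_i$ be the $i$-th basis vector, let $g_{m,i}$ be the unit vector with equal positive entries on $I_{m,i}$, and put $v_{m,i}=e_i+\tau_kg_{m,i}$. In round $k+1$, agent $m$ uses $T=I-H/\alpha$, where
$$H=D_mI\pm\frac\alpha2\sum_{i\in I_k}v_{m,i}v_{m,i}^\top .$$
The sign is $+$ if $D_m\le\alpha$, and $-$ otherwise. For fixed $m$, the vectors $v_{m,i}$ are orthogonal with squared norm at most 2, so $0\preceq H\preceq2\alpha I$. Hence $T$ is a nonexpansive gradient step on a convex quadratic. Agents outside $J$ use $T=I$.

Since $\sum_mc_m(WX)(m)=\sum_mD_mc_mX(m)$, the terms $D_mI$ cancel the gossip terms. On the group $I_{m,i}$, the coordinates of $\sum_lc_lX^{k+1}(l)$ are therefore $\theta_{m,i}/\sqrt{n_k}+\zeta_j$. The $\zeta_j$ are independent of $X^k$, and
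$$\theta_{m,i}=\mp\frac{\alpha c_m\tau_k}2\Big(X^k(m)_i+\tau_k\langle g_{m,i},X^k(m)\rangle\Big).\tag{7}$$

*Decoding.* Any unit linear functional of $X^k$ has mean at most $3^k$ in absolute value. Its centred part is a combination of independent bounded variables whose coefficient vector has Euclidean norm at most $3^k$. Its $L^4$ norm is therefore at most $C3^k$. Since $x_k\ge x_0^{4^k}$, a large $x_0$ ensures $\|\theta_{m,i}\|_{L^4}\le1$.

We show by downward induction that each $X^k(m)_i$ with $(m,i)\in J\times I_k$ can be estimated from $X^K$ with $L^2$ error at most $1/x_k$, by the same estimator in both runs. This is trivial for $k=K$.

Given the statement for $k+1$, we know the coordinates of $\sum_lc_lX^{k+1}(l)$ on $I_{k+1}$ with error at most $2/\Psi(x_k^4)$. Lemma 4 recovers $\theta_{m,i}$ with error at most $x_k^{-4}$. By (7), we recover $X^k(m)_i$ with error at most
$$\Big(\frac2{\alpha|c_m|}+C3^k\Big)x_k^{-2}\le\frac1{x_k}.$$

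One more application of Lemma 4, on $I_1$, estimates the original shift $\theta\in\{0,\Delta\}$ with $L^2$ error at most $x_0^{-4}$. Thresholding at $\Delta/2$ errs with probability at most $4x_0^{-8}/\Delta^2\le\beta$.

If $\mathfrak s=1$, then $x_K=x_0^{(4C_1)^K}$. If $\mathfrak s=2$, then $x_{k+1}\le\exp(\exp x_k)$ for large $x_0$, so $\log^*(2x_K^2)\le2K+O(1)$. In both cases $p\ge2x_K^2$ in the stated range of $K$. ∎

#### A.2.5 Proof of Theorem 5

*Lower bounds.* A test with both errors at most $\beta<(1-\delta)/(1+e^\varepsilon)$ violates the inequality in Definition 3. Theorem 4 thus gives the lower bounds on $K^\star_{\rm aff}$. For $M=1$ and $\alpha>1/2$, apply Theorem 2 with sensitivity $\min\{\Delta,1\}$. It gives $K^\star>K$ whenever $p^{1/2^K}$ exceeds a constant, so $K^\star\ge\log_2\log p-O(1)$.

*Upper bounds.* By Theorems 1 and 3, the relevant leakage constant is at most $C$ after the stated number of rounds. This finishes the proof if $\Delta\le\delta/C$.

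Otherwise the maps $S_k$ are nonexpansive. We show that, for all $t\in(0,1]$ and $r\ge1$,
$$L_{K+r}\le\sqrt{2t}/\ell+(1-2t/3)^{r/2}L_K,\tag{8}$$
and likewise for $L^{\rm aff}$. The argument absorbs the shift gradually, as in Feldman et al. (2018).

Let $u(y)=\mathbb E[f(X^{K+r})\mid Y^{r+1}=y]$, which is $L_K$-Lipschitz. Condition on the intervals of Lemma 1 in the first $r$ rounds, and let $u_k(y)=\mathbb E[u(Y^{r+1})\mid Y^k=y]$. Starting from a unit vector $V^1$, define
$$V^{k+1}=DS_{k+1}(X^k)(I-t\Omega_k)V^k,\qquad \xi_k=2t\langle\Lambda_k^{-1}V^k,U^k\rangle,$$
where $DS_{k+1}$ is the Jacobian and $\Omega_k=\mathrm{diag}(1-(U^k_j)^2)$. Split $V^k=t\Omega_kV^k+(I-t\Omega_k)V^k$ and integrate the first part by parts in $U^k$. This gives
$$\mathbb E\langle\nabla u_k(Y^k),V^k\rangle=\mathbb E[u(Y^{r+1})\,\xi_k]+\mathbb E\langle\nabla u_{k+1}(Y^{k+1}),V^{k+1}\rangle .$$
Nonexpansiveness gives $\mathbb E\|V^{k+1}\|^2\le(1-2t/3)\,\mathbb E\|V^k\|^2$. The $\xi_k$ are martingale differences with $\mathbb E\xi_k^2\le\frac43t^2\ell^{-2}\,\mathbb E\|V^k\|^2$, so $\mathbb E(\sum_k\xi_k)^2\le2t/\ell^2$. Summing over $k\le r$ proves (8).

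Choose $t$ small and then $r$ large, both independent of $p$. After these $r$ additional rounds, the leakage constant is at most $\delta/\Delta$. ∎
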